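\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sect}[2]{\par\bigskip\noindent{\bf #1. #2}\par\medskip
  \setcounter{equation}{0}\renewcommand{\theequation}{#1.\arabic{equation}}}
\newcommand{\subsect}[1]{\par\medskip\noindent{\it #1}\par\medskip}
\newcommand{\state}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\bf The union-intersection test is not $d$-admissible:\\
One-sided alternatives with nuisance covariance matrix}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}

\begin{quote}\small
Consider testing a $p$-variate normal mean against the positive orthant or a half-space when the covariance matrix is
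unknown. The main theorem of Tsai (arXiv:2411.12532) asserts that the union-intersection test (UIT) is $d$-admissible.
We do not give a simpler proof of this theorem, because it is false for every $p\ge2$, every sample size $n>p$ and every
level. We prove that another test has the same rejection probability as the UIT at every null parameter, at least the
same power at every alternative, and greater power at almost every alternative. The same holds for the likelihood ratio
test, which settles a question left open by Tsai. We also give a short proof of a corrected theorem: the test is
$d$-admissible if the union is taken over Student tests in fixed directions of the cone. This includes the case $p=1$ of
the original assertion.
\end{quote}

{\small{\it AMS subject classification}: 62C15, 62H15.}

\sect{1}{Introduction and preliminary notions}

Let $X_1,\ldots,X_n$, $n>p$, be a random sample from $N_p(\theta,\Sigma)$, where $\Sigma$ is unknown and ranges over the
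set ${\cal M}$ of positive definite $p\times p$ matrices. We test
\begin{equation}
H_0:\theta=0\quad\mbox{vs.}\quad H_1:\theta\in{\cal C}\setminus\{0\},
\end{equation}
where ${\cal C}$ is the positive orthant ${\cal O}_p^+=\{\theta\ge0\}$ or the half-space
${\cal H}_p^*=\{\theta_p\ge0\}$. Inequalities between vectors are coordinatewise. By the global alternative we mean
$\theta\ne0$.

A test $\psi$ is {\it at least as good as} $\varphi$ if $E\psi\le E\varphi$ throughout $H_0$ and $E\psi\ge E\varphi$
throughout $H_1$. The test $\varphi$ is {\it $d$-admissible} if every such $\psi$ has the same power function as
$\varphi$. A level $\alpha$ test is {\it $\alpha$-admissible} if no level $\alpha$ test is at least as powerful
throughout $H_1$ and more powerful somewhere in $H_1$ (Lehmann [4]).

Against the global alternative, the likelihood ratio test (LRT) and the union-intersection test (UIT) of Roy [9] both
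reduce to Hotelling's $T^2$-test. Stein [12] proved its admissibility by developing the method of convex acceptance
regions of Birnbaum [1]. For the problem (1.1), the LRT is due to Perlman [7] and the UIT to Sen and Tsai [11]. Tang [13]
found a test of the same level that is uniformly more powerful than the orthant LRT. That test also rejects more often
under $H_0$, so it leaves $d$-admissibility undecided; see Perlman and Wu [8] on this distinction. Tsai [14, Theorems
4.7 and 4.8] asserts that the UIT is $d$-admissible for both cones and $\alpha$-admissible for the half-space, and asks
whether the LRT is $d$-admissible.

These assertions are false when $p\ge2$. In Section 2 we show that the acceptance regions are not convex, so that the
argument in [14] fails. In Section 3 we show that the conclusions fail too, and that the LRT is $d$-inadmissible. In
Section 4 we prove the assertions for $p=1$, and for every $p$ after a modification of the test.

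The plan of Section 3 has well-known precedents. That admissible procedures are limits of Bayes procedures is due to Wald
[15]; see also Brown [2]. The idea that such limits inherit analyticity from an exponential family, which can exclude a
procedure defined piecewise, goes back to Sacks [10]. The closest work on tests is that of Marden and Perlman [6], for
means with covariates, and Marden [5], for independent one-sided $t$-statistics. Both obtain inadmissibility from complete
classes of invariant tests. Our use of second derivatives corresponds to the treatment of alternatives near the null in
Brown and Marden [3]. The step specific to the present problem is Section 3.2, which carries analyticity across the
boundary of the acceptance region. We do not assume any of these complete class theorems, or any result of [14].

\sect{2}{The tests and their acceptance regions}

\subsect{2.1 The UIT and the LRT}

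Let $\bar X$ be the sample mean, and put
\[
Z=n^{1/2}\bar X,\qquad S=\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)',\qquad V=S+ZZ',\qquad T^2=Z'S^{-1}Z .
\]
The UIT statistic is the squared length of the projection of $Z$ onto ${\cal C}$ in the inner product $u'S^{-1}v$.
Equivalently,
\begin{equation}
U=U(Z,S)=\max_{v\in{\cal C},\ \|v\|=1}\frac{(v'S^{-1}Z)_+^2}{v'S^{-1}v},
\end{equation}
where $x_+=\max(x,0)$. The statistics (2.21) and (2.22) of [14] are $(n-1)U$. The LRT statistic is
\begin{equation}
L=U/\{1+\gamma(T^2-U)\}
\end{equation}
with $\gamma=1$. We allow any $\gamma>0$, because the formulas (2.23) and (2.24) of [14] are $(n-1)L$ with $\gamma=n-1$.
Each test rejects when its statistic exceeds a constant $c$. For $p\ge2$ and $0<\alpha<1$, the level $\alpha$ critical
values used in [14] are positive, and we treat all $c>0$.

We need only the following properties of $Q=U$ and $Q=L$. Let ${\cal G}$ be the group of diagonal matrices with positive
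diagonal entries.
\begin{itemize}
\item[(Q1)] $Q$ is continuous on $\RR^p\times{\cal M}$, and $Q(Dz,DSD)=Q(z,S)$ for $D\in{\cal G}$.
\item[(Q2)] $Q(z,S)\le z'S^{-1}z$, with equality if $z>0$ and with strict inequality if $z_p<0$.
\end{itemize}
Property (Q1) follows from (2.1), (2.2) and $D{\cal C}={\cal C}$. For (Q2), the Cauchy--Schwarz inequality gives
$U\le T^2$, with equality exactly when $Z\in{\cal C}$. By (2.2) the same is true of $L$.

\subsect{2.2 Non-convexity}

The proof in [14] rests on its Theorems 4.5 and 4.6, according to which $\{(z,S):U\le c\}$ is convex. Let $p=2$ and
$t>0$, and consider the two points
\[
(z,S)=(0,I)\qquad\mbox{and}\qquad
(z,S)=\left(\begin{pmatrix}t\\-t\end{pmatrix},\begin{pmatrix}2&-1\\-1&1\end{pmatrix}\right).
\]
Here $S^{-1}z$ equals $0$ and $(0,-t)'$ respectively, so $U=0$ at both points for either cone. At their midpoint,
$v=(1,0)'$ gives $v'S^{-1}z=t/5$ and $v'S^{-1}v=4/5$. Hence $U\ge t^2/20$ there, which exceeds $c$ for large $t$. For
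$p>2$, place this example in the last two coordinates, and pad $z$ with zeros and $S$ with an identity block. This proves
the following.

\state{Proposition 2.1}{For $p\ge2$, $c>0$ and either cone, the acceptance region of the UIT is not convex in $(z,S)$.}

The same three points contradict Proposition 4.1 of [14], from which convexity is deduced there. A test with a non-convex
acceptance region may still be admissible, so a further argument is needed.

\sect{3}{Inadmissibility in Wald's sense}

Throughout this section $p\ge2$. Write $\omega=(\theta,\Sigma)\in\RR^p\times{\cal M}$, $\Lambda=\Sigma^{-1}$ and
$\eta=n^{1/2}\Lambda\theta$. On the set where $V-zz'\in{\cal M}$, the density of $(Z,V)$ is
\begin{equation}
\kappa_\omega\,|V-zz'|^{(n-p-2)/2}\exp\{\eta'z-\tfrac12\tr\Lambda V\},
\end{equation}
where $\kappa_\omega>0$ is a constant and $|\cdot|$ denotes the determinant.

\subsect{3.1 Limits of scale invariant Bayes tests}

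Write $Z=DY$ and $V=DRD$, where $D=\diag(d_1,\ldots,d_p)\in{\cal G}$ and $R$ has unit diagonal. By (Q1),
$Q(Z,S)=Q(Y,R-YY')$. The Jacobian of this substitution is $2^p|D|^{p+1}$. Integrating out $D$ shows that $(Y,R)$ has,
on the set $\{y'R^{-1}y<1\}$, the density
\[
q_\omega(y,R)=2^p\kappa_\omega|R-yy'|^{(n-p-2)/2}K_\omega(y,R),
\]
where
\begin{equation}
K_\omega(y,R)=\int_{\cal G}|D|^n\exp\{\eta'Dy-\tfrac12\tr\Lambda DRD\}\,m(dD)
\end{equation}
and $m(dD)=\prod_i{\rm d}d_i/d_i$ is Haar measure. The integrand has Gaussian tails in $d_1,\ldots,d_p$. As a function of
$y$, therefore, $K_\omega$ is the Laplace transform of a positive measure and is finite on all of $\RR^p$. It is constant
in $y$ when $\theta=0$.

Put $\epsilon_\omega=-1$ if $\theta=0$ and $\epsilon_\omega=1$ otherwise. We use Wald's theorem in the following form.

\state{Proposition 3.1}{Let $\varphi(Y,R)$ be a nonrandomized test. Suppose that every test $\psi(Y,R)$ which is at least
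as good as $\varphi$ against the global alternative equals $\varphi$ almost everywhere. Then there are functions
$F_1,F_2,\ldots$, each a finite linear combination of the $\epsilon_\omega K_\omega$ with nonnegative coefficients, such
that for almost every $(y,R)$,
\begin{equation}
1\{F_j(y,R)\ge0\}=\varphi(y,R)\quad\mbox{for all large }j.
\end{equation}}

\pf The distributions of $(Y,R)$ are mutually equivalent; let $P$ be one of them. Let ${\cal T}_j$ be the set of tests
$\psi(Y,R)$ with $\int|\psi-\varphi|\,dP\ge2^{-j}$. Since $|\psi-\varphi|=(1-2\varphi)(\psi-\varphi)$, this set is convex
and weak$^*$ compact in $L^\infty(P)$. By hypothesis it is covered by the open sets
$\{\psi:\epsilon_\omega E_\omega(\psi-\varphi)<0\}$. Choose a finite subcover, indexed by $\omega_1,\ldots,\omega_N$.

The vectors $(\epsilon_{\omega_i}E_{\omega_i}(\psi-\varphi))_{i\le N}$, $\psi\in{\cal T}_j$, form a compact convex set
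disjoint from $[0,\infty)^N$. Strict separation gives $a_1,\ldots,a_N\ge0$ such that
$f_j=\sum_ia_i\epsilon_{\omega_i}q_{\omega_i}$ satisfies $\int(\psi-\varphi)f_j\,dy\,dR<0$ for all $\psi\in{\cal T}_j$.
The test $\psi_j=1\{f_j\ge0\}$ has $(\psi_j-\varphi)f_j\ge0$, so it is not in ${\cal T}_j$. Thus
$P(\psi_j\ne\varphi)<2^{-j}$. Put $F_j=|R-yy'|^{-(n-p-2)/2}f_j$ and apply the Borel--Cantelli lemma. \eop

\subsect{3.2 Three points on Hotelling's ellipsoid}

Fix $k>0$ and a positive definite correlation matrix
\begin{equation}
R=\begin{pmatrix}W&b\\b'&1\end{pmatrix}\quad\mbox{with }b\in\RR^{p-1},\ b>0 .
\end{equation}
Let ${\cal E}=\{y:y'R^{-1}y=k\}$, and put $w_1=1/4$ and $w_2=3/4$.

\state{Proposition 3.2}{There are $D_1,D_2\in{\cal G}$ and $y^{(0)},y^{(1)},y^{(2)}\in{\cal E}$ such that $y^{(0)}$ is a
positive multiple of $(b',0)'$, the last coordinate of $y^{(1)}$ is negative, and
\begin{equation}
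y^{(0)}=\sum_{i=1}^2w_iD_iy^{(i)},\qquad R-\sum_{i=1}^2w_iD_iRD_i\ \mbox{ is positive semidefinite}.
\end{equation}}

\pf Let $r=b'W^{-1}b$, so that $0<r<1$. Let $t_1=3/2$ and $t_2=1/2$, and note that
\[
\textstyle\sum_iw_it_i=\sum_iw_it_i^2=t_1(2-t_1)=t_2(2-t_2)=\frac34 .
\]
Define $s\in(0,1)$ by $s^2(1-\frac34r)=1-r$. The three points may be multiplied by a common positive factor, so we may
assume that $k=r(1-r)$. For $i=1,2$ put
\[
D_i=s\diag(1,\ldots,1,t_i),\qquad
y^{(i)}=s\begin{pmatrix}(1-rt_i)b\\ r(1-t_i)\end{pmatrix},\qquad
y^{(0)}=\begin{pmatrix}(1-r)b\\0\end{pmatrix}.
\]
The sign conditions and the identity in (3.5) follow by substitution. For real $u,v$ and $y=(ub',v)'$ we have
$y'R^{-1}y=ru^2+(v-ru)^2/(1-r)$. This equals $r(1-r)$ at $y^{(0)}$, and it equals
$s^2r\{1-rt_i(2-t_i)\}=r(1-r)$ at $y^{(i)}$. Finally, $1-s^2=r(1-\frac34s^2)$ gives
\[
R-\sum_iw_iD_iRD_i=(1-\tfrac34s^2)\begin{pmatrix}rW&b\\b'&1\end{pmatrix}.
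\]
The last matrix is positive semidefinite, because the Schur complement $1-b'(rW)^{-1}b$ is zero. \eop

Let $\Delta$ be the Laplacian in $y$, and put $G_\omega(y)=\Delta K_\omega(y,R)$. The matrix inequality in (3.5) yields a
bound that is uniform in the parameter.

\state{Proposition 3.3}{There is a constant $M$ such that, for all $\omega$ and all $x^{(1)},x^{(2)}\in\RR^p$,
\begin{equation}
G_\omega\Big(\sum_iw_iD_ix^{(i)}\Big)\le M\sum_iw_iG_\omega(x^{(i)}).
\end{equation}}

\pf Let $\ell(D,y)$ be the exponent in (3.2), and put $g(D)=\|D\eta\|^2|D|^n$. Then
$G_\omega(y)=\int g(D)e^{\ell(D,y)}m(dD)$. Since $D\Lambda D$ is positive definite, (3.5) gives
\[
\ell\Big(D,\sum_iw_iD_ix^{(i)}\Big)\le\sum_iw_i\,\ell(DD_i,x^{(i)}).
\]
Also $g(D)\le Mg(DD_i)$, where $M=\max_i\|D_i^{-1}\|^2|D_i|^{-n}$ and the norm is the operator norm. By convexity of the
exponential, the left side of (3.6) is at most
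\[
M\sum_iw_i\int g(DD_i)\,e^{\ell(DD_i,x^{(i)})}\,m(dD).
\]
By invariance of $m$, this is the right side of (3.6). \eop

\subsect{3.3 $d$-inadmissibility}

\state{Theorem 3.1}{Let $n>p\ge2$ and $c>0$. Let $Q$ satisfy {\rm(Q1)} and {\rm(Q2)}, and let $\varphi=1\{Q>c\}$. There
is a test $\psi$ such that
\[
E_{0,\Sigma}\psi=E_{0,\Sigma}\varphi\quad\mbox{and}\quad E_{\theta,\Sigma}\psi\ge E_{\theta,\Sigma}\varphi
\qquad\mbox{for all }\theta\in\RR^p,\ \Sigma\in{\cal M},
\]
and the inequality is strict for Lebesgue almost every $(\theta,\Sigma)$.}

\pf It is enough to find a test $\psi(Y,R)$ that is at least as good as $\varphi$ against the global alternative and is
not almost everywhere equal to $\varphi$. Indeed, by (3.1) the function $E_\omega(\psi-\varphi)$ is real analytic on the
connected set $\RR^p\times{\cal M}$. By continuity it vanishes at $\theta=0$. By uniqueness of Laplace transforms it is
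not identically zero, so its zeros form a null set.

Suppose that there is no such $\psi$, and take the $F_j$ of Proposition 3.1. By Fubini's theorem we can fix $R$ of the
form (3.4) for which (3.3) holds at almost every $y$ with $y'R^{-1}y<1$. We drop $R$ from the notation. Then
\begin{equation}
F_j(y)=\int e^{\xi'y}\nu_j(d\xi)-c_j,\qquad G_j(y):=\Delta F_j(y)=\int\|\xi\|^2e^{\xi'y}\nu_j(d\xi)
\end{equation}
for positive measures $\nu_j$ and constants $c_j$. These functions are convex on $\RR^p$ and extend to entire functions.
The null parameters contribute nothing to $G_j$. Hence $G_j$ is a nonnegative combination of the $G_\omega$, and it
satisfies (3.6) with the same $M$.

Let $A$ and $B$ be the open subsets of $\{y'R^{-1}y<1\}$ on which $Q(y,R-yy')$ is less than $c$ and greater than $c$,
respectively. Take $k=c/(1+c)$ in the definition of ${\cal E}$. Since
$y'(R-yy')^{-1}y=y'R^{-1}y/(1-y'R^{-1}y)$, property (Q2) gives:
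\begin{itemize}
\item[(a)] $A$ contains $\{y'R^{-1}y<k\}$, so $0\in A$ and ${\cal E}$ lies in the closure of $A$;
\item[(b)] every $y\in{\cal E}$ with $y_p<0$ lies in $A$;
\item[(c)] every $y\in{\cal E}$ with $y>0$ lies in the closure of $B$.
\end{itemize}

{\it Step 1: bounds on $A$.} Each point of $A$ is interior to a simplex whose vertices lie in $A$ and satisfy (3.3). By
convexity, $F_j<0$ on that simplex for all large $j$. Discarding finitely many terms and multiplying the others by
positive constants, we may assume that $F_j(0)=-1$ and that all the $F_j$ are negative on a fixed ball about $0$. The
inequality $F_j(y)\ge-1+y'\nabla F_j(0)$ shows first that the gradients $\nabla F_j(0)$ are bounded, and then that the
$F_j$ are locally uniformly bounded on $A$.

Given $y\in A$, let $\chi$ be a smooth even probability density supported in a sufficiently small ball about $0$.
Jensen's inequality and integration by parts give
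\[
0\le G_j(y)\le\int G_j(y+u)\chi(u)\,du=\int F_j(y+u)\Delta\chi(u)\,du,
\]
which is bounded in $j$. Thus $A$ is contained in the open convex set
\[
\Omega={\rm int}\,\{y\in\RR^p:\textstyle\sup_jG_j(y)<\infty\}.
\]

{\it Step 2: $y^{(0)}\in\Omega$.} By (3.6), the open set $w_1D_1A+w_2D_2A$ lies in $\Omega$. This set contains
$y^{(0)}$. To see this, in the identity (3.5) replace $y^{(2)}$ by $(1-\delta)y^{(2)}$, and replace $y^{(1)}$ by
$y^{(1)}+3\delta D_1^{-1}D_2y^{(2)}$. The sum is unchanged. For small $\delta>0$ both new points are in $A$, by (a) and
(b).

{\it Step 3: an analytic limit.} The $G_j$ are nonnegative and convex, so the simplex argument bounds them locally
uniformly on $\Omega$. For $\zeta\in\Omega+i\RR^p$, Taylor's formula and (3.7) give
\[
|F_j(\zeta)+1-\zeta'\nabla F_j(0)|\le\|\zeta\|^2\int_0^1G_j(t\,{\rm Re}\,\zeta)\,dt .
\]
Since $\Omega$ is convex and contains $0$, the $F_j$ are locally uniformly bounded on $\Omega+i\RR^p$. By Montel's
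theorem, a subsequence converges locally uniformly to a holomorphic function $F$. On $\Omega$, the function $F$ is real
analytic and convex, with $F(0)=-1$. By (3.3) and continuity, $F\le0$ on $A$ and $F\ge0$ on $B\cap\Omega$. In fact
\begin{equation}
F<0\quad\mbox{on }A.
\end{equation}
Indeed, if $y\in A$, then $(1+\delta)y\in A$ for some $\delta>0$, and convexity gives $F(y)\le-\delta/(1+\delta)$.

{\it Step 4: the contradiction.} Let $\Gamma$ be the component of ${\cal E}\cap\Omega$ that contains $y^{(0)}$. It is
open in ${\cal E}$, so it is a connected real analytic manifold. The first $p-1$ coordinates of $y^{(0)}$ are positive and
the last is zero. Perturbing the last coordinate and rescaling onto ${\cal E}$, we see that $\Gamma$ contains points with
$y>0$ and points with $y_p<0$. By (a) and (c), $F$ vanishes on the nonempty open subset $\{y\in\Gamma:y>0\}$ of $\Gamma$.
By the identity theorem it vanishes on all of $\Gamma$. But (b) and (3.8) give $F<0$ at the points of $\Gamma$ with
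$y_p<0$. \eop

Both cones have interior points, so the strict inequality in Theorem 3.1 holds at some parameters in $H_1$. Taking $Q=U$
and $Q=L$, we obtain the main result.

\state{Theorem 3.2}{Let $n>p\ge2$, and let ${\cal C}$ be ${\cal O}_p^+$ or ${\cal H}_p^*$. For every critical value
$c>0$, neither the UIT nor the LRT is $d$-admissible for the problem {\rm(1.1)}.}

\subsect{3.4 $\alpha$-inadmissibility}

The test $\psi$ of Theorem 3.1 has the same null rejection probabilities as $\varphi$, and hence the same level. This
gives the next result, whose orthant case was already known [13, 14].

\state{Theorem 3.3}{Under the assumptions of Theorem 3.2, neither the UIT nor the LRT is $\alpha$-admissible.}

\sect{4}{What the Birnbaum--Stein method does prove}

For $a\ne0$, let $t_a=a'Z/(a'Sa)^{1/2}$, a constant multiple of Student's statistic for the data $a'X_i$. Formula (2.1)
says that $U^{1/2}$ is the supremum of $(t_a)_+$ over the nonzero $a\in S^{-1}{\cal C}$. For $p\ge2$ this set of
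directions depends on the data. For a fixed set of directions, the exponential tilting argument of Birnbaum [1] and Stein
[12] applies, and we give it in full.

\state{Proposition 4.1}{Let $n>p\ge1$ and $c\ge0$. Let ${\cal J}\subseteq\RR^p$ be a fixed nonempty set such that each
$a\in{\cal J}$ has $a'\theta>0$ for some $\theta\in{\cal C}$. Then $\varphi=1\{\sup_{a\in{\cal J}}t_a>c^{1/2}\}$ is
$d$-admissible for the problem {\rm(1.1)}. If $E_{0,\Sigma}\varphi=\alpha$ for all $\Sigma$, it is also
$\alpha$-admissible.}

\pf Put $k=c/(1+c)$. The inequality $t_a>c^{1/2}$ is equivalent to $a'Z>(k\,a'Va)^{1/2}$. This in turn holds exactly
when
\[
h_{a,u}:=u\,a'Z-\tfrac12a'Va-\tfrac12ku^2>0\quad\mbox{for some }u>0 .
\]
So the rejection region is the union of the open sets $\{h_{a,u}>0\}$ with $a\in{\cal J}$ and $u>0$, and hence of
countably many of them.

Let $\psi$ be at least as good as $\varphi$, and fix $h=h_{a,u}$. Choose $\theta\in{\cal C}$ with $n^{1/2}a'\theta=u$.
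For $\lambda>0$, the likelihood ratio of $(\theta,(I+\lambda aa')^{-1})$ to $(\theta,I)$ is a constant multiple of
$e^{\lambda h}$. Therefore
\[
0\le E_{\theta,I}[(\psi-\varphi)e^{\lambda h}]\le1-E_{\theta,I}[(1-\psi)e^{\lambda h}1\{h>0\}].
\]
Letting $\lambda\to\infty$ shows that $\psi=1$ almost everywhere on $\{h>0\}$. Hence $\psi\ge\varphi$ almost everywhere,
and $E_{0,I}\psi\le E_{0,I}\varphi$ forces $\psi=\varphi$ almost everywhere. If $E_{0,\Sigma}\varphi=\alpha$ for all
$\Sigma$, then every level $\alpha$ test satisfies $E\psi\le E\varphi$ on $H_0$, which gives the last assertion. \eop

Take ${\cal J}={\cal C}\setminus\{0\}$, for which $\theta=a$ meets the hypothesis. When ${\cal C}$ is the half-space, the
null distribution of $\sup_{a\in{\cal J}}t_a$ does not depend on $\Sigma$. To see this, choose an orthogonal matrix $O$
with $O{\cal C}=\Sigma^{1/2}{\cal C}$, and put $H=\Sigma^{-1/2}O$. Since $H{\cal C}={\cal C}$, replacing each $X_i$ by
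$H'X_i$ leaves the statistic unchanged, and it turns $\Sigma$ into $I$. When $p=1$, we have $U=(t_1)_+^2$. We arrive at
the following corrected form of Theorems 4.7 and 4.8 of [14].

\state{Theorem 4.1}{Let $n>p\ge1$ and $c\ge0$. The test that rejects when $t_a>c^{1/2}$ for some
$a\in{\cal C}\setminus\{0\}$ is $d$-admissible for ${\cal C}={\cal O}_p^+$ and for ${\cal C}={\cal H}_p^*$. For the
half-space it is also $\alpha$-admissible, where $\alpha$ is its size. When $p=1$ it coincides with the UIT $1\{U>c\}$.}

\sect{5}{General remarks}

Theorems 3.2 and 4.1 decide the question for both cones: the UIT of [11, 14] with a positive critical value is
$d$-admissible if and only if $p=1$. For $p\ge2$, the boundary of its acceptance region follows Hotelling's ellipsoid and
then leaves it, at a point where admissibility would require the boundary to be analytic. The LRT has the same feature.

Proposition 4.1 has two further consequences. With ${\cal J}$ the set of coordinate vectors, it shows that the finite
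union-intersection test based on the coordinatewise one-sided $t$-tests, with a nonnegative critical value, is
$d$-admissible for the orthant. For the half-space and $p\ge2$, we may take for ${\cal J}$ all vectors off the last
coordinate axis. This set is dense, so the test is Hotelling's. Thus the $T^2$-test is $d$-admissible and
$\alpha$-admissible for the half-space, contrary to Theorem 4.2 of [14].

Theorem 3.1 is an existence result. It gives neither a formula for the better test, which may be randomized, nor a lower
bound for the gain in power. Its proof uses invariance under all of ${\cal G}$, so it does not treat arbitrary closed
convex cones. We leave these questions open.

\bigskip
\noindent{\bf References}

\begin{enumerate}
\item A. Birnbaum, Characterizations of complete classes of tests of some multiparametric hypotheses, with applications
to likelihood ratio tests. Ann. Math. Statist. 26 (1955) 21--36.

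\item L.D. Brown, Fundamentals of Statistical Exponential Families with Applications in Statistical Decision Theory. IMS
Lecture Notes--Monograph Series 9, Hayward, 1986.

\item L.D. Brown, J.I. Marden, Complete class results for hypothesis testing problems with simple null hypotheses. Ann.
Statist. 17 (1989) 209--235.

\item E.L. Lehmann, Testing Statistical Hypotheses. 2nd edition. Wiley, New York, 1986.

\item J.I. Marden, Combining independent one-sided noncentral $t$ or normal mean tests. Ann. Statist. 13 (1985)
1535--1553.

\item J.I. Marden, M.D. Perlman, Invariant tests for means with covariates. Ann. Statist. 8 (1980) 25--63.

\item M.D. Perlman, One-sided testing problems in multivariate analysis. Ann. Math. Statist. 40 (1969) 549--567.

\item M.D. Perlman, L. Wu, The emperor's new tests. Statist. Sci. 14 (1999) 355--369.

\item S.N. Roy, On a heuristic method of test construction and its use in multivariate analysis. Ann. Math. Statist. 24
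(1953) 220--238.

\item J. Sacks, Generalized Bayes solutions in estimation problems. Ann. Math. Statist. 34 (1963) 751--768.

\item P.K. Sen, M.-T. Tsai, Two-stage likelihood ratio and union-intersection tests for one-sided alternatives
multivariate mean with nuisance dispersion matrix. J. Multivariate Anal. 68 (1999) 264--282.

\item C. Stein, The admissibility of Hotelling's $T^2$-test. Ann. Math. Statist. 27 (1956) 616--623.

\item D.-I. Tang, Uniformly more powerful tests in a one-sided multivariate problem. J. Amer. Statist. Assoc. 89 (1994)
1006--1011.

\item M.-T. Tsai, Towards a unified theory for testing statistical hypothesis: Multinormal mean with nuisance covariance
matrix. arXiv:2411.12532 (2024).

\item A. Wald, Statistical Decision Functions. Wiley, New York, 1950.
\end{enumerate}

\end{document}
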